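\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{update}[theorem]{Update}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\gLB}{\underline{\gamma}}
\newcommand{\gUB}{\bar{\gamma}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\kmin}{\kappa_{\min}}

\title{A One-Lemma Complexity Analysis for Trust-Region Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first- and second-order complexity bounds of Curtis, Lubberts, and Robinson for a trust region method are derived, with their explicit constants, from one short lemma. The method is viewed as a backtracking search, and every $N$ consecutive iterations, for a fixed $N$, are shown to reduce the objective by a fixed multiple of a stationarity measure. Gradient and negative curvature steps share one argument, and Taylor's formula is the only outside result used.
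\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}
\min_{x\in\R^n}\ f(x)
\end{equation}
for a smooth, possibly nonconvex function $f$. Curtis, Lubberts, and Robinson~\cite{CLR} study a trust region method whose radius is a multiple of either the gradient norm, as in~\cite{FY}, or the magnitude of the leftmost Hessian eigenvalue. Their main theorem is an explicit bound of order $\max\{\eps_g^{-2},\eps_H^{-3}\}$ on the number of iterations that are not $(\eps_g,\eps_H)$-stationary. This note gives a simpler proof of it.

\subsection{Contributions}

The proof in~\cite{CLR} is the simplest earlier one that we know. (The recent framework in~\cite{RB} covers many radius updates, but gives the weaker order $\max\{\eps_g^{-2}\eps_H^{-1},\eps_H^{-3}\}$.) That proof passes through six lemmas, five of which treat gradient and curvature iterations as separate cases, and it imports three theorems from~\cite{CGT}. In Section~\ref{sec.key} we replace this chain with one lemma, by means of three changes.
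\begin{itemize}
\item The model is evaluated at a single test point. No Cauchy point has to be computed or estimated, and after this evaluation the two kinds of iteration differ only in an exponent.
\item One implication about rejected steps, \eqref{eq.reject}, replaces both the induction that bounds the radius from below and the lemma on consecutive rejections.
\item The resulting decrease inequality holds at \emph{every} index, so successful and unsuccessful iterations are not counted separately.
\end{itemize}
The two theorems of~\cite{CLR} are read off in Sections~\ref{sec.first} and~\ref{sec.second}. Section~\ref{sec.constants}, on which the proofs do not depend, shows that two conventions that we adopt for the constants are needed for those theorems to be true.

The analytic idea, comparing a model decrease with a Taylor remainder, is the classical one also used in~\cite{CGT,CLR}. The backtracking argument goes back to Armijo~\cite{Armijo}, and the scaling of an eigenvector by its eigenvalue is used in the line search of Royer and Wright~\cite{RW}. Multistep decrease inequalities for the present method appear in the work of Curtis and Robinson~\cite[Corollary~2.1(b)]{CR}, where they are deduced from the lemmas of~\cite{CLR}. Here such an inequality is proved directly and takes the place of those lemmas.

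\subsection{Notation and Standing Assumption}

Let $\N:=\{0,1,2,\dots\}$, $g:=\nabla f$, and $H:=\nabla^2 f$, and let $\|\cdot\|$ be the Euclidean norm or its induced matrix norm. At an iterate $x_k$, the values of $f$, $g$, and $H$ are written $f_k$, $g_k$, and $H_k$. The smallest eigenvalue of $H_k$ is $\lambda_k$, and $(\lambda_k)_-:=\min\{0,\lambda_k\}$. We let $u_k$ be a unit eigenvector for $\lambda_k$ with $g_k^Tu_k\le0$. The model at $x_k$ is
\[
m_k(s):=f_k+g_k^Ts+\tfrac12 s^TH_ks .
\]

\begin{assumption}\label{ass.f}
The function $f$ is of class $C^2$, its Hessian is Lipschitz continuous on $\R^n$ with constant $L>0$, and $f\ge f_{\inf}$ on $\R^n$ for some $f_{\inf}\in\R$.
\end{assumption}

Under this assumption, Taylor's formula gives, for every $s\in\R^n$,
\begin{equation}\label{eq.taylor}
f(x_k+s)-m_k(s)=\int_0^1(1-\theta)\,s^T\big(H(x_k+\theta s)-H_k\big)s\,d\theta\ \le\ \tfrac16L\|s\|^3 .
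\end{equation}

\section{A Trust Region Method Viewed as Backtracking}

We state the method, prove the lemma, and then apply it to each of the two radius updates.

\subsection{The Method}

\begin{algo}\label{alg}
Let $x_0\in\R^n$, $\gamma_c,\eta\in(0,1)$, and $0<\gLB\le\gamma_0\le\gUB<\infty$ be given. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Set $(d_k,p_k):=(-g_k,1)$ or $(d_k,p_k):=(|\lambda_k|u_k,2)$, the latter being allowed only if $\lambda_k<0$. The choice is made by a rule that depends only on $x_k$.
\item Find a step $s_k$ such that
\begin{equation}\label{eq.step}
\|s_k\|\le\gamma_k\|d_k\|\quad\text{and}\quad m_k(s_k)\le m_k(td_k)\ \text{ for all } t\in[0,\gamma_k],
\end{equation}
and let $\Delta_k:=m_k(0)-m_k(s_k)$.
\item If $f_k-f(x_k+s_k)\ge\eta\Delta_k$, the iteration is \emph{successful}: set $x_{k+1}:=x_k+s_k$ and pick any $\gamma_{k+1}\in[\gLB,\gUB]$. Otherwise it is \emph{unsuccessful}: set $x_{k+1}:=x_k$ and $\gamma_{k+1}:=\gamma_c\gamma_k$.
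\end{enumerate}
\end{algo}

With either of the rules given below, this is the algorithm of~\cite{CLR} in different notation. The trust region radius is $\gamma_k\|d_k\|$, and the second condition in~\eqref{eq.step} says that $s_k$ is at least as good as the Cauchy point along $d_k$. Step~3 is the ratio test with its denominator cleared. (If $d_k=0$, the ratio is undefined. The method above then stays at $x_k$ forever, and these iterations contribute nothing to the counts below.)

Since $\Delta_k\ge0$, the sequence $\{f_k\}$ is nonincreasing. Also, $\gamma_k\le\gUB$ for all $k$. Stationarity will be measured by
\[
\chi_k:=\|d_k\|^{p_k+1},
\]
which equals $\|g_k\|^2$ or $|\lambda_k|^3$ and depends only on $x_k$.

\subsection{The Key Result}\label{sec.key}

From now on we also make the second assumption of~\cite{CLR}.

\begin{assumption}\label{ass.H}
The quantity $\kappa_0:=\sup_{k\in\N}\|H_k\|$ is finite.
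\end{assumption}

Let $\kappa>0$ be any bound on the Hessian along the trial steps:
\begin{equation}\label{eq.kappa}
\|H(x_k+\theta s_k)\|\le\kappa\quad\text{for all }k\in\N\text{ and }\theta\in[0,1].
\end{equation}
Such a bound exists without further hypotheses. Indeed, \eqref{eq.taylor} for a unit vector $s$ with $g_k^Ts=-\|g_k\|$ gives $\|g_k\|\le f_0-f_{\inf}+\kappa_0/2+L/6$. Since also $|\lambda_k|\le\kappa_0$, the steps are bounded, and any $\kappa\ge\kappa_0+L\sup_k\|s_k\|$ will do. Define
\begin{gather*}
\tau:=\min\left\{\frac1{1+\kappa},\ \frac{1-\eta}{2\kappa},\ \frac{3(1-\eta)}{L}\right\},\qquad
\gmin:=\min\{\gLB,\gamma_c\tau\},\\
\kmin:=\tfrac12\eta\gmin^2,\qquad
N:=\max\left\{1,\ \left\lceil\log_{\gamma_c}\!\left(\frac{\gmin}{\gUB}\right)\right\rceil\right\}.
\end{gather*}
The formulas for $\gmin$ and $\kmin$ are those of~\cite{CLR}, and $N$ is the logarithmic factor in~\cite{CLR} whenever that factor is nonzero.

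\begin{lemma}\label{lem}
For every $k\in\N$,
\begin{equation}\label{eq.window}
f_k-f_{k+N}\ \ge\ \kmin\chi_k .
\end{equation}
Consequently, for every $\eps>0$,
\begin{equation}\label{eq.count}
\big|\{k\in\N:\chi_k>\eps\}\big|\ \le\ N\left\lfloor\frac{f_0-f_{\inf}}{\kmin\,\eps}\right\rfloor .
\end{equation}
\end{lemma}

\begin{proof}
Write $p:=p_k$ and take $t:=\min\{\gamma_k,\tau\}$ in~\eqref{eq.step}. Then
\begin{equation}\label{eq.model}
\Delta_k\ \ge\ -t\,g_k^Td_k-\tfrac12t^2d_k^TH_kd_k\ \ge\ \tfrac12t^{p}\chi_k .
\end{equation}
For $p=1$ this holds because $-g_k^Td_k=\chi_k$ and $t\|H_k\|\le1$. For $p=2$ it holds because $g_k^Td_k\le0$ and $d_k^TH_kd_k=-\chi_k$.

If iteration $k$ is unsuccessful, then
\[
(1-\eta)\Delta_k\ <\ f(x_k+s_k)-m_k(s_k)\ \le\ \min\big\{\kappa\|s_k\|^2,\ \tfrac16L\|s_k\|^3\big\}\ \le\ \frac{1-\eta}{2\tau}\,\gamma_k^{p+1}\chi_k .
\]
The second inequality comes from~\eqref{eq.taylor} and~\eqref{eq.kappa}, and the third from $\max\{\kappa,L/6\}\le(1-\eta)/(2\tau)$ and $\|s_k\|^{p+1}\le\gamma_k^{p+1}\chi_k$. With~\eqref{eq.model} this gives $\tau t^p<\gamma_k^{p+1}$, which is impossible if $\gamma_k\le\tau$, since then $t=\gamma_k$. Hence, for every $k$,
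\begin{equation}\label{eq.reject}
k\text{ unsuccessful}\quad\Longrightarrow\quad\gamma_{k+1}>\gamma_c\tau\ge\gmin .
\end{equation}

Iterations $k,\dots,k+N-1$ cannot all be unsuccessful, for then $\gamma_{k+N}\le\gamma_c^N\gUB\le\gmin$, contrary to~\eqref{eq.reject}. Let $j$ be the first successful one, so that $x_j=x_k$ and $\chi_j=\chi_k$. The value $\gamma_j$ either was picked in $[\gLB,\gUB]$ or is covered by~\eqref{eq.reject}, so $\gmin\le\min\{\gamma_j,\tau\}\le1$. Thus~\eqref{eq.model} at iteration $j$ yields
\[
f_k-f_{k+N}\ \ge\ f_j-f_{j+1}\ \ge\ \eta\Delta_j\ \ge\ \tfrac12\eta\gmin^2\chi_k ,
\]
which is~\eqref{eq.window}. Along each residue class $r\in\{0,\dots,N-1\}$ modulo $N$, this telescopes to
\begin{equation}\label{eq.sum}
\kmin\sum_{i\in\N}\chi_{r+iN}\ \le\ f_0-f_{\inf}.
\end{equation}
Each of the $N$ classes therefore contains at most $\lfloor(f_0-f_{\inf})/(\kmin\eps)\rfloor$ indices with $\chi_k>\eps$.
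\end{proof}

\subsection{The First-Order Complexity Bound}\label{sec.first}

The first rule is~\cite[Update~2.7]{CLR}, and the resulting bound is~\cite[Theorem~2.9]{CLR}.

\begin{update}\label{up.1}
In Step~1, always take $p_k=1$.
\end{update}

\begin{theorem}\label{thm.1}
Under Update~\ref{up.1}, for every $\eps_g>0$,
\[
\big|\{k\in\N:\|g_k\|>\eps_g\}\big|\ \le\ N\left\lfloor\frac{f_0-f_{\inf}}{\kmin}\,\eps_g^{-2}\right\rfloor=\mathcal O(\eps_g^{-2}).
\]
\end{theorem}

\begin{proof}
Here $\chi_k=\|g_k\|^2$. Take $\eps=\eps_g^2$ in~\eqref{eq.count}.
\end{proof}

\subsection{The Second-Order Complexity Bound}\label{sec.second}

The second rule is~\cite[Update~2.10]{CLR}, and it gives the main result, \cite[Theorem~2.12]{CLR}.

\begin{update}\label{up.2}
In Step~1, take $p_k=2$ exactly when $|(\lambda_k)_-|^3>\|g_k\|^2$.
\end{update}

\begin{theorem}\label{thm.2}
Under Update~\ref{up.2}, for all $\eps_g,\eps_H>0$, the number of indices $k\in\N$ with $\|g_k\|>\eps_g$ or $|(\lambda_k)_-|>\eps_H$ is at most
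\[
N\left\lfloor\frac{f_0-f_{\inf}}{\kmin}\,\max\{\eps_g^{-2},\eps_H^{-3}\}\right\rfloor
=\mathcal O\big(\max\{\eps_g^{-2},\eps_H^{-3}\}\big).
\]
\end{theorem}

\begin{proof}
Here $\chi_k=\max\{\|g_k\|^2,|(\lambda_k)_-|^3\}$, so every such index has $\chi_k>\eps:=\min\{\eps_g^2,\eps_H^3\}$. Apply~\eqref{eq.count}.
\end{proof}

The argument gives slightly more. By~\eqref{eq.sum}, the series $\sum_k\chi_k$ converges. For a fixed run, dominated convergence then shows that
\[
\eps\,\big|\{k:\chi_k>\eps\}\big|\le\sum_{k\in\N}\min\{\chi_k,\eps\}\to0\quad\text{as }\eps\downarrow0,
\]
so the two counts are $o(\eps_g^{-2})$ and $o(\max\{\eps_g^{-2},\eps_H^{-3}\})$. Refinements of this kind are due to Gratton, Sim, and Toint~\cite{GST}. Square summability of the gradients under a related update is proved in~\cite[Corollary~3.3]{RB}.

\subsection{The Conventions for the Constants}\label{sec.constants}

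Our statements differ from those printed in~\cite{CLR} in two details. In each case the literal version is false.

First, we require $N\ge1$. If $\gLB=\gUB\le\gamma_c\tau$, then $\lceil\log_{\gamma_c}(\gmin/\gUB)\rceil=0$, and a bound of zero fails whenever $x_0$ violates the tolerances. In every other case $N$ equals this ceiling. (It is the strict inequality in~\eqref{eq.reject} that gives the factor $N$. A bound of $N$ on consecutive rejections, as in~\cite[Lemma~2.6]{CLR}, by itself gives $N+1$.)

Second, $\kappa$ is introduced in~\cite{CLR} as a bound on $H$ at the iterates, but it is used in~\cite[Lemma~2.3]{CLR} to bound the Taylor remainder along a trial step. Condition~\eqref{eq.kappa} justifies that use, and we showed that Assumptions~\ref{ass.f} and~\ref{ass.H} always provide such a $\kappa$. Our proof needs~\eqref{eq.kappa} only to obtain $\|H_k\|\le\kappa$ and, when $p_k=1$, the bound $f(x_k+s_k)-m_k(s_k)\le\kappa\gamma_k^2\|g_k\|^2$. It therefore covers every $\kappa$ for which the argument of~\cite{CLR} is valid.

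To see that an arbitrary bound at the iterates does not suffice, let $\psi\ge0$ be a smooth function on $\R$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. For an integer $\ell\ge1$, put
\[
\phi(y):=(1-y)\psi(y),\qquad a:=2^\ell,\qquad f(x):=a^3\phi(x/a).
\]
Assumption~\ref{ass.f} holds with $f_{\inf}=0$ and $L=\max|\phi'''|$, independently of $\ell$. Take $x_0=0$, $\eta=\gamma_c=\frac12$, and $\gLB=\gUB=1$. Then $f_0=a^3$, $g_0=-a^2$, and $H_0=0$. While $x_k=0$, condition~\eqref{eq.step} forces $s_k=2^{-k}a^2$ and $\Delta_k=2^{-k}a^4$. For $k\le\ell-1$ the trial point has $f(s_k)=0$, so the first successful iteration is $k=\ell-1$. It leads to $x_\ell=2a$, near which $f$ vanishes identically.

Thus $H_k=0$ for all $k$, and $\kappa=1$ bounds the Hessian at the iterates. With this value, $\kmin$ does not depend on $\ell$. For $\eps_g=a^2/2$ and $\eps_H=\eps_g^{2/3}$, the floor in both theorems would be $\lfloor4/(a\kmin)\rfloor$, which is zero for large $\ell$. Yet $\ell$ iterations have $\|g_k\|>\eps_g$.

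\section{Conclusion}

Both complexity theorems of~\cite{CLR} follow from the inequality $f_k-f_{k+N}\ge\kmin\chi_k$. The inequality holds because, for small $\gamma_k$, the predicted decrease is at least of order $\gamma_k^{p_k}\chi_k$, while the model error is at most of order $\gamma_k^{p_k+1}\chi_k$. The choice of radius update serves only to determine which stationarity measure $\chi_k$ represents, so the second-order bound takes no more work than the first-order one.

\begin{thebibliography}{9}

\bibitem{Armijo}
L.~Armijo.
Minimization of functions having Lipschitz continuous first partial derivatives.
\emph{Pacific Journal of Mathematics}, 16:1--3, 1966.

\bibitem{CGT}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Trust-Region Methods}. SIAM, Philadelphia, 2000.

\bibitem{CLR}
F.~E. Curtis, Z.~Lubberts, and D.~P. Robinson.
Concise complexity analyses for trust-region methods.
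arXiv:1802.07843, 2018. Statement numbers refer to this version.

\bibitem{CR}
F.~E. Curtis and D.~P. Robinson.
Regional complexity analysis of algorithms for nonconvex smooth optimization.
arXiv:1802.01062, revised August 2018.

\bibitem{FY}
J.~Fan and Y.~Yuan.
A new trust region algorithm with trust region radius converging to zero.
In \emph{Proceedings of the 5th International Conference on Optimization: Techniques and Applications}, pages 786--794, 2001.

\bibitem{GST}
S.~Gratton, C.-K. Sim, and Ph.~L. Toint.
Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$.
arXiv:2408.09124, 2024.

\bibitem{RB}
J.~Rieussec and F.~Bastin.
Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour.
arXiv:2610.26137, 2026.

\bibitem{RW}
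C.~W. Royer and S.~J. Wright.
Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization.
\emph{SIAM Journal on Optimization}, 28(2):1448--1477, 2018.

\end{thebibliography}

\end{document}
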